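# When Can the Nuisance Design Be Eliminated from an Ill-posed Linear Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vector $\theta\in\mathbb R^p$ is observed through $y_k=b_k\theta_k+\epsilon\xi_k$, and the unknown design $b_k\ge\beta_k$ through $z_k=b_k+\sigma\xi_k'$. The noises are white Gaussian, and $\epsilon,\sigma,\beta_k>0$ are known. We compare this model with the model $x_k=\operatorname{arsinh}(\sigma\theta_k/\epsilon)+\sigma\xi_k/\beta_k$, which has no nuisance parameter. Up to a factor $1+o(1)$ in the noise level, the two have asymptotically the same minimax risk for every parameter set and every bounded loss if and only if $\sum_k\exp(-c\beta_k^2/\sigma^2)\to0$ for all $c>0$. For a noisy $p\times p$ design matrix bounded below by a known matrix $B_0$, we prove a similar equivalence with the known-design model of noise variance $\epsilon^2+\sigma^2|\theta|^2$, provided $\sigma\sqrt p\,\|B_0^{-1}\|\to0$. For diagonal designs at arbitrary noise levels, we obtain an oracle inequality in weighted quadratic loss over any compact set.

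**Keywords:** noisy deconvolution, error in the operator, comparison of experiments, saddle point method, oracle inequality.

**Mathematics Subject Classification:** Primary 62B15; secondary 62C20, 62G05, 62J05.

## 1. INTRODUCTION

We study inference on $\theta\in\mathbb R^p$ in two linear models whose design is observed with noise. In the diagonal model the data are

$$y_k=b_k\theta_k+\epsilon\xi_k,\qquad z_k=b_k+\sigma\xi_k',\qquad k=1,\dots,p,\tag{1}$$

and in the matrix model they are

$$y=B\theta+\epsilon\xi,\qquad Z=B+\sigma\Xi.\tag{2}$$

The vector $b$ and the $p\times p$ matrix $B$ are unknown. All entries of $\xi,\xi',\Xi$ are independent standard Gaussian variables. The noise levels $\epsilon,\sigma>0$ are known, and no relation between them is assumed.

For $\sigma=0$ there is an extensive theory of estimation, testing and confidence sets, often with exact constants. For $\sigma>0$, parameter sets and losses have been treated one at a time. Our goal is to find out when the nuisance design can be removed for all of them at once.

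The difficulty is visible in (1). The ratio $y_k/z_k$ is roughly Gaussian, with mean $\theta_k$ and the Cramér–Rao variance

$$v_k(\theta,b)=\frac{\epsilon^2+\sigma^2|\theta_k|^2}{|b_k|^2}.\tag{3}$$

However, the error of this approximation is in general of order $\sigma/|b_k|$ in each coordinate, and these errors accumulate when $p$ is large.

The standard example is periodic deconvolution with a noisy kernel:

$$Y=h*X+\epsilon n,\qquad Z=h+\sigma n',\tag{4}$$

where $n,n'$ are independent white noises on the circle. At positive frequencies, the Fourier coefficients of (4) follow the *complex version* of (1), with noise levels $\epsilon/\sqrt2$ and $\sigma/\sqrt2$. In this version all quantities are complex, and the noises have independent standard Gaussian real and imaginary parts. Model (2) arises from the Galerkin discretization of a general operator observed in white noise.

Suppose that $b_k\ge\beta_k$, where $\beta_k>0$ are known. We compare (1) with the Gaussian sequence model

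$$x_k=\operatorname{arsinh}\Bigl(\frac{\sigma\theta_k}{\epsilon}\Bigr)+\lambda\frac{\sigma}{\beta_k}\xi_k,\qquad k=1,\dots,p.\tag{5}$$

The main result (Theorems 2 and 3) concerns all parameter sets and all losses with values in $[0,1]$. Up to $o(1)$, the minimax risks in (1) lie between those in (5) with $\lambda=1-o(1)$ and $\lambda=1+o(1)$ if and only if

$$\sum_{k=1}^p\exp(-c\beta_k^2/\sigma^2)\to0\quad\text{for every }c>0.\tag{6}$$

For equal $\beta_k$ and growing $p$, this means $\beta_k\gg\sigma\sqrt{\log p}$. The proof constructs a randomized estimate of $\theta_k$ which is Gaussian, unbiased and nearly efficient, up to an exponentially small error in total variation (Theorem 1).

Theorem 4 is the analogue for (2). If $B^\top B\succeq B_0^\top B_0$ with $B_0$ known and $\sigma\sqrt p\,\|B_0^{-1}\|\to0$, the same comparison holds with the model

$$x=B_0\theta+\lambda\sqrt{\epsilon^2+\sigma^2|\theta|^2}\,\xi.\tag{7}$$

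When (6) fails, the reduction of (1) to (5) can fail by a power of $p$ (Proposition 1). Bounds of least squares type nevertheless survive. Theorem 5 gives them for every compact parameter set and all noise levels. Theorem 6 deduces the order of the minimax risk, in a suitably weighted quadratic loss, for convex sets on which the variances (3) can be nearly maximized simultaneously.

Our starting point is the paper of Golubev and Zimolo [9]. They construct estimates of $1/b_k$ whose mean square error never exceeds the delta-method variance, and use them in linear filters. Oracle inequalities and rates over ellipsoids for (1) are given in [5] and [14]. Block-diagonal operators and wavelet methods are studied in [6] and [3], and matrix noise in [8], [11], [12], [20]. These results concern quadratic losses.

Comparison of experiments goes back to Le Cam [15]; see [10] for the role of variance stabilization and [17] for an inverse problem with an exactly observed random design. Adding imaginary noise to remove bias is a known device in measurement error models [21]. The closest precedent for Lemma 1 is the work of Lou, Bresler and Pananjady [16], who transform the mean of a Gaussian observation by taking the positive part of a signed kernel. To our knowledge, the variance there is inflated by a factor that grows with the required accuracy. Here the factor must be close to one, which we achieve by a saddle point argument.

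## 2. MAIN RESULTS

Throughout, $\delta\in(0,1/2]$, and $c,C$ are positive constants, absolute unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and TV for total variation distance. Inequalities and products of vectors are componentwise. For $w\in\mathbb C^n$, put $w^2=\sum_jw_j^2$ and $\varphi_n(w)=(2\pi)^{-n/2}e^{-w^2/2}$.

We use the usual splitting of a Gaussian observation [18]. If $X\sim N(\mu,s_0^2I)$ and $\xi^0$ is an independent standard Gaussian vector, then for $t>0$

$$X+ts_0\xi^0\qquad\text{and}\qquad X-t^{-1}s_0\xi^0\tag{8}$$

are independent, with mean $\mu$ and variances $s_0^2(1+t^2)$ and $s_0^2(1+t^{-2})$.

### 2.1. Univariate Gaussian Inversion

We first show that an analytic contraction can be applied to the unknown mean of a Gaussian vector.

**Lemma 1.** *Let $F:\{w\in\mathbb C^d:|w|<R\}\to\mathbb C^m$ be holomorphic and real at real points. Suppose that $\|F'(0)\|^2\le1-\delta$ and $\|F'\|\le A$. Then there is a Markov kernel $M$ such that*

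$$\mathrm{TV}\bigl(MN(\mu,I_d),\,N(F(\mu),I_m)\bigr)\le C\exp(-c\delta^6R^2)\tag{9}$$

*for all $\mu\in\mathbb R^d$ with $|\mu|\le c\delta R$. The constants depend only on $d,m,A$.*

**Proof.** We may assume that $\delta^6R^2\ge C_0$, with $C_0\ge1$ as large as needed, since otherwise (9) is trivial. Call a quantity *negligible* if it is at most $C\delta^{-C}\exp(-c\delta^5R^2)$. Since $\delta^5R^2\ge1/\delta$, negligible quantities satisfy a bound of the form (9).

Put $r=c_0\delta R$, $Q=[-r,r]^d$ and $\Omega=\{w\in\mathbb C^d:|w|\le(3+\sqrt d)r\}$. For small $c_0$, Cauchy's estimates give on $\Omega$

$$\|F''\|\le\frac CR,\quad\|F'''\|\le\frac C{R^2},\quad\|F'-F'(0)\|\le\frac\delta{16},\quad\|F'\|\le1-\frac\delta4.\tag{10}$$

Thus for real $|v|\le3r$ and $t\in Q$ we have $|\operatorname{Im}F(v+it)|\le(1-\delta/4)|t|$ and $|\operatorname{Re}F(v+it)-F(v)|\le\delta|t|$. In particular,

$$\bigl|\varphi_m(x-F(v+it))\bigr|\,e^{-|t|^2/2}\le\varphi_m\bigl(x-\operatorname{Re}F(v+it)\bigr)\,e^{-\delta|t|^2/8}.\tag{11}$$

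For an observation $Y$ with $|Y|\le2r$, define

$$q(x,Y)=\int_Q\varphi_m\bigl(x-F(Y+it)\bigr)\varphi_d(t)\,dt,\qquad x\in\mathbb R^m.$$

This function is real, by the symmetry $t\mapsto-t$. Since $\int\varphi_m(x-w)\,dx=1$ for complex $w$, its integral over $x$ equals $\int_Q\varphi_d$, which differs negligibly from 1. We show that $q$ has nearly the right mean and is nearly nonnegative.

*Step 1: the mean.* Let $|\mu|\le r$. Then

$$\mathbf E\,q(x,\mu+\xi)\mathbf 1\{|\xi|\le r\}=\int_{|u|\le r}\int_Q\varphi_m\bigl(x-F(\mu+u+it)\bigr)\varphi_d(u)\varphi_d(t)\,dt\,du.$$

The ball $D=\{|u|^2+|t|^2\le r^2\}$ and the Gaussian weight are invariant under multiplication of $u+it$ by unit complex numbers. By the mean value property, the integral over $D$ is exactly $\varphi_m(x-F(\mu))$ times the Gaussian measure of $D$. By (11), the remaining part has $L_1(dx)$ norm at most $C\delta^{-d/2}e^{-\delta r^2/16}$. So the expectation differs negligibly from $\varphi_m(x-F(\mu))$ in $L_1$.

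*Step 2: the tails.* Put $h=\sqrt\delta\,r/4$ and $h_1=\delta h/4$. By (11),

$$\int_{|x-F(Y)|>h_1}|q(x,Y)|\,dx\le\int_{\mathbb R^d}e^{-\delta|t|^2/8}\,\mathbf P\{|\xi|>h_1-\delta|t|\}\,dt,$$

where $\xi\sim N(0,I_m)$. Splitting at $|t|=h_1/(2\delta)$ bounds this by $C\delta^{-d/2}e^{-ch_1^2}$. This is negligible, because $h_1^2=c\delta^5R^2$.

*Step 3: the sign in the central region.* Fix $x$ with $|x-F(Y)|\le h_1$. Set

$$\Psi(w)=\frac{(w-Y)^2-(x-F(w))^2}{2},\qquad J(v)=(2\pi)^{-(d+m)/2}\int_Qe^{\Psi(v+it)}\,dt.$$

Then $J$ is real at real points, and $J(Y)=q(x,Y)$. We have

$$\Psi''=I-F'^\top F'+\sum_j(x_j-F_j)F_j'',$$

and $|x-F|\le Cr$ on $\Omega$. The matrix $H=I-F'(0)^\top F'(0)$ satisfies $\delta I\preceq H\preceq I$. For small $c_0$, (10) gives

$$\|\Psi''-H\|\le\delta/4,\qquad\|\Psi'''\|\le C/R\qquad\text{on }\Omega.\tag{12}$$

On the real ball $|v-Y|\le h$, the function $\Psi$ is therefore $\delta/2$-strongly convex. Since $|\Psi'(Y)|\le\delta h/4$, its minimizer $a$ on this ball satisfies $|a-Y|\le h/2$. Hence $\Psi'(a)=0$.

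We move the contour from $Y$ to $a$. On holomorphic functions of $v+it$ we have $\partial_{v_j}=-i\partial_{t_j}$, so $\partial_{v_j}J$ is an integral over two faces of $Q$. On these faces, for $|v-Y|\le h$,

$$\operatorname{Re}\Psi(v+it)\le h^2/2-\delta r^2/8\le-\delta r^2/16.$$

It follows that

$$|J(a)-J(Y)|\le Cr^de^{-\delta r^2/16}.\tag{13}$$

By (12) and Taylor's formula, the real part of $\Psi(a+it)-\Psi(a)$ lies between $-|t|^2$ and $-\delta|t|^2/4$. Its imaginary part is at most $C|t|^3/R$ in modulus, since $\Psi'(a)=0$ and $\Psi''(a)$ is real. In particular, it is at most 1 for $|t|\le c_1R^{1/3}$. For large $C_0$ we have $\min(r,c_1R^{1/3})\ge1$, and so

$$\int_Qe^{\Psi(a+it)-\Psi(a)}dt\ge\frac12\int_{|t|\le1}e^{-|t|^2}dt-C\delta^{-d/2}e^{-c\delta R^{2/3}}.$$

The right-hand side is positive for large $C_0$, because $\delta R^{2/3}\ge C_0^{1/3}/\delta$. Thus $J(a)>0$. By (13), the negative part of $q$ has integral at most $Cr^{d+m}e^{-\delta r^2/16}$ over the central region, which is negligible.

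Finally, let $M(\cdot\,|Y)$ have density proportional to $q_+(\cdot,Y)$ when $|Y|\le2r$, and let it be any fixed law otherwise. By Steps 2 and 3, this density differs negligibly from $q(\cdot,Y)$ in $L_1$, uniformly in $|Y|\le2r$. Step 1 completes the proof. □

A pilot estimate turns Lemma 1 into a version of the delta method with exponentially small error.

**Lemma 2.** *Let $R:\mathbb R^d\to[0,\infty)$ be 1-Lipschitz, $U=\{R>0\}$, and $g:U\to\mathbb R^m$. Suppose that, for each $a\in U$, the map $g$ extends holomorphically to $\{|w-a|<R(a)\}$, with $g'(a)\ne0$ and $\|g'(w)\|\le A\|g'(a)\|$.*

*Then there is a randomized statistic $(x,s)$ of $X\sim N(\mu,I_d)$ with the following property. For every $\mu\in U$, its law is within $C\exp(-c\delta^6R(\mu)^2)$ in total variation of a law under which*

$$x=g(\mu)+s\xi,\qquad0\le s\le(1+\delta)\|g'(\mu)\|,$$

*and $\xi\sim N(0,I_m)$ is independent of $s$. The constants depend only on $d,m,A$.*

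**Proof.** Put $\gamma=1+\delta/8$. By (8), split $X$ into $X'\sim N(\mu,\gamma^2I)$ and an independent pilot $a$ with variance at most $5/\delta$. If $a\notin U$, output $(0,0)$. Otherwise put

$$s=\gamma^2\|g'(a)\|,\qquad F(w)=g(a+\gamma w)/s,\qquad|w|<R(a)/\gamma.$$

Then $\|F'(0)\|^2=\gamma^{-2}\le1-\delta/8$ and $\|F'\|\le A$. Apply the kernel of Lemma 1 to $(X'-a)/\gamma$, and multiply the result by $s$ to obtain $x$. This kernel is explicit, and hence measurable in $a$.

For a small constant $c_2$, consider the event $|a-\mu|\le c_2\delta R(\mu)$. Its complement has probability at most $C\exp(-c\delta^3R(\mu)^2)$. On the event, $R(a)\ge R(\mu)/2$, and Lemma 1 shows that the conditional law of $x$ is within the required distance of $N(g(\mu),s^2I)$. Cauchy's estimate around $\mu$ also gives $\|g'(a)\|\le\gamma\|g'(\mu)\|$. It remains to note that $\gamma^3\le1+\delta$. □

If a number $\bar s\ge(1+\delta)\|g'(\mu)\|$ is known, we can add to $x$ independent Gaussian noise of variance $(\bar s^2-s^2)_+$. The result is within the same distance of $N(g(\mu),\bar s^2I)$. We call this *completing the noise* to level $\bar s$.

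Put

$$\Delta_\delta(b)=C\sum_{k=1}^p\exp\bigl(-c\delta^6|b_k|^2/\sigma^2\bigr),$$

with suitable absolute constants. The power of $\delta$ has not been optimized.

**Theorem 1.** *In Model (1), real or complex, there are randomized statistics $(x_k,s_k)$, computed from $y_k,z_k,\epsilon,\sigma,\delta$ alone, with the following property. For all $\theta$ and all $b$ with nonzero components, the law of $(x,s)$ is within $\Delta_\delta(b)$ in total variation of a law under which*

$$x_k=\theta_k+s_k\xi_k,\qquad s_k^2\le(1+\delta)^2v_k(\theta,b),\qquad k=1,\dots,p,$$

*and $\xi$ is a standard white Gaussian noise independent of $s$.*

**Proof.** Fix a coordinate and drop its index. The vector $(y/\epsilon,z/\sigma)$ has identity covariance and mean $\mu=(\mu_1,\mu_2)=(b\theta/\epsilon,b/\sigma)$. In the complex case we regard it as a vector in $\mathbb R^4$. For $g(\mu)=\epsilon\mu_1/(\sigma\mu_2)$ we have

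$$g(\mu)=\theta,\qquad\|g'(\mu)\|=\frac{\epsilon|\mu|}{\sigma|\mu_2|^2}=\sqrt{v(\theta,b)}.$$

In real coordinates, $g$ is a bilinear function of $\mu_1,\mu_2$ divided by the sum of the squared coordinates of $\mu_2$. On the complex ball of radius $R(a)=|a_2|/10$ about $a$, this denominator has modulus at least $0.79|a_2|^2$. Hence $\|g'\|\le C\epsilon|a|/(\sigma|a_2|^2)$ there, and Lemma 2 applies with an absolute $A$. Apply it independently in each coordinate and add the errors. □

For example, suppose that bounds $|b_k|\ge\beta_k$ and $|\theta_k|\le\bar\theta_k$ are known. Completing the noise gives, up to $\Delta_\delta(\beta)$, the linear model with known design

$$\beta_k\theta_k+(1+\delta)\sqrt{\epsilon^2+\sigma^2\bar\theta_k^2}\;\xi_k,\qquad k=1,\dots,p.$$

Any procedure for that model can then be used. This applies to (4) with no symmetry assumption on the kernel.

### 2.2. Elimination of a Diagonal Design

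From now on the model is real. Let $P_{\theta,b}$ and $G_{\theta,\lambda}$ be the laws of (1) and (5), and put

$$\eta_k=\operatorname{arsinh}(\sigma\theta_k/\epsilon),\qquad\rho_k=\sigma/\beta_k.$$

Fix $K\in[2,\infty]$. For a set $\Theta\subset\mathbb R^p$ and a loss $L(\theta,\cdot)$ with values in $[0,1]$, on any decision space, define

$$\mathcal R(\Theta,L)=\inf_{\hat d}\sup_{\theta\in\Theta}\ \sup_{\beta\le b\le K\beta}\mathbf E_{\theta,b}L(\theta,\hat d).$$

The infimum is over randomized decision rules. Let $\mathcal R_\lambda(\Theta,L)$ be the minimax risk in (5).

**Theorem 2.** *There are Markov kernels $M$ and $M'$, depending only on $\beta,\epsilon,\sigma,\delta$, such that the following holds for every $\theta\in\mathbb R^p$.*

*(a) For every $b\ge\beta$, we have $\mathrm{TV}(MP_{\theta,b},G_{\theta,1+\delta})\le\Delta_\delta(\beta)$.*

*(b) For some distribution $\Pi_\theta$ on $\{\beta\le b\le(1+\delta)\beta\}$,*

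$$\mathrm{TV}\Bigl(M'G_{\theta,1-\delta},\int P_{\theta,b}\,\Pi_\theta(db)\Bigr)\le\Delta_\delta(\beta).$$

*Consequently, for all $\Theta$ and $L$,*

$$\mathcal R_{1-\delta}(\Theta,L)-\Delta_\delta(\beta)\le\mathcal R(\Theta,L)\le\mathcal R_{1+\delta}(\Theta,L)+\Delta_\delta(\beta).\tag{14}$$

**Proof.** It suffices to construct the kernels for one coordinate.

(a) Let $\mu$ be as in Theorem 1, and take $g(\mu)=\operatorname{arsinh}(\mu_1/\mu_2)$ on $\{\mu_2>0\}$. Then

$$g(\mu)=\eta,\qquad g'(\mu)=\frac{(1,-\mu_1/\mu_2)}{\sqrt{\mu_1^2+\mu_2^2}},\qquad\|g'(\mu)\|=\frac1{\mu_2}=\frac\sigma b\le\rho.$$

On the complex ball $|w-a|<a_2/10$ we have $|w_2|\ge0.9a_2$ and $\bigl|w^2-|a|^2\bigr|\le0.21|a|^2$. So $g'$, and hence $g$, extends holomorphically to this ball, with $\|g'\|\le2/a_2$. Apply Lemma 2 with $R(a)=(a_2)_+/10$, and complete the noise to level $(1+\delta)\rho$.

(b) Put $\rho'=(1-\delta/2)\rho$ and $\gamma=1+\delta/8$. Split $x\sim N(\eta,(1-\delta)^2\rho^2)$ into $x'\sim N(\eta,\rho'^2)$ and an independent pilot $a$ with variance at most $2\rho^2/\delta$. Condition on $a$, and define

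$$g(t)=\frac{\gamma\cosh a}{\rho\cosh(\rho't)}\bigl(\sinh(\rho't),\,1\bigr),\qquad\tilde b=\gamma\beta\,\frac{\cosh a}{\cosh\eta}.$$

The curve $g$ is known to the statistician, although $\tilde b$ is not. Direct calculation gives

$$g(\eta/\rho')=\Bigl(\frac{\tilde b\theta}\epsilon,\frac{\tilde b}\sigma\Bigr),\qquad\|g'(\eta/\rho')\|=\Bigl(1-\frac\delta2\Bigr)\frac{\tilde b}\beta.$$

For real $u$ and complex $|w|<1$, we have $|\cosh(u+w)|\ge c\cosh u$ and $|\sinh(u+w)|\le C\cosh u$. Thus Lemma 2 applies to $g$ and the observation $x'/\rho'$, with $R\equiv1/\rho$ and an absolute $A$. We use it with $\delta/8$ in place of $\delta$.

Outside an event of probability at most $2\exp(-c\delta^3/\rho^2)$, we have $|a-\eta|\le\log\gamma$. Then $\beta\le\tilde b\le\gamma^2\beta$, and the noise level given by Lemma 2 is at most $\gamma^3(1-\delta/2)\le1$. Complete it to 1, and multiply the two components by $\epsilon$ and $\sigma$. The conditional law of the result is within $C\exp(-c\delta^6/\rho^2)$ of $P_{\theta,\tilde b}$. Take for $\Pi_\theta$ the law of $\tilde b$, with $\tilde b$ replaced by $\beta$ on the exceptional event.

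Composing decision rules with $M$ and $M'$ proves (14). □

The kernels depend on neither $\Theta$ nor $L$. They transfer whole risk functions, so adaptive procedures remain adaptive. Part (b) shows that the loss of information cannot be avoided even if every $b_k$ is known in advance up to a factor $1+\delta$.

Now let $p,\beta,\epsilon,\sigma$ depend on an index $n\to\infty$.

**Definition 1.** The design is *asymptotically eliminable* if there are $\delta_n\to0$ such that, for all large $n$ and all $\Theta$ and $L$,

$$\mathcal R_{1-\delta_n}(\Theta,L)-\delta_n\le\mathcal R(\Theta,L)\le\mathcal R_{1+\delta_n}(\Theta,L)+\delta_n.$$

This differs from Le Cam equivalence in two respects: the noise level may change by a factor $1+o(1)$, and the risk is maximized over the nuisance parameter.

**Theorem 3.** *The design is asymptotically eliminable if and only if (6) holds.*

**Proof.** Under (6), choose $\delta_n\to0$ so slowly that $\Delta_{\delta_n}(\beta)\le\delta_n$ for large $n$, and apply (14).

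Conversely, suppose that $\sum_k\exp(-c_0/\rho_k^2)\ge c_1$ along a subsequence, for some $c_0,c_1>0$. Take $\Theta=\{\theta:\eta\in\{-a,a\}^p\}$ and the loss $\mathbf 1\{\hat\theta\ne\theta\}$. Put

$$f(a)=1-\prod_k\Phi(a/\rho_k),$$

where $\Phi$ is the standard normal distribution function. In (5), the rule based on the signs of $x_k$ has constant risk and is Bayes for the uniform prior. Hence $\mathcal R_\lambda=f(a/\lambda)$. In (1), the signs of $y_k$ give $\mathcal R\le f(\sinh a)$.

Choose $a_0$ with $f(a_0)=1/4$, and put $u_k=a_0/\rho_k$ and $\bar\Phi=1-\Phi$. Then $u_k\ge1/2$ and $\sum_k\bar\Phi(u_k)\le1$. Therefore $\sum_ke^{-C_1u_k^2}\le1$ for an absolute $C_1$. If $c_0/a_0^2\ge C_1$, this gives

$$c_1\le\sum_ke^{-c_0u_k^2/a_0^2}\le\exp\{-(c_0/a_0^2-C_1)/4\}.$$

So $a_0$ is bounded away from zero.

Given any $\delta_n\to0$, take $a=(1-\delta_n)a_0$, so that $\mathcal R_{1-\delta_n}=1/4$. For large $n$ we have $\sinh a\ge(1+c_2)a_0$, with $c_2>0$ fixed. Also

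$$\bar\Phi((1+c_2)u_k)\le\alpha\bar\Phi(u_k),\qquad\alpha=e^{-c_2/4}<1.$$

Since $1-\alpha q\ge(1-q)^\alpha$ for $q\in[0,1]$, we get $\mathcal R\le1-(3/4)^\alpha$. This constant is smaller than $1/4$, so the lower inequality in Definition 1 fails. □

**Example.** Let $\beta_k=k^{-q}$, with $q>0$ and $p\to\infty$. Comparing the sum in (6) with its last $p/2$ terms shows that (6) is equivalent to

$$\sigma^2p^{2q}\log p\to0.$$

Thus the result covers all frequencies up to a logarithmic factor below $\sigma^{-1/q}$, the frequency at which $\beta_k$ falls to the noise level.

To see how an exact constant transfers, test $\theta=\theta^\circ$ against alternatives that differ from $\theta^\circ$ in $\lfloor p^{1-\gamma}\rfloor$ unknown positions, where $1/2<\gamma<1$. At these positions let

$$\theta_k=\theta_k^\circ+\sqrt{2h\,v_k(\theta^\circ,\beta)\log p}.$$

Under the condition above, the shifts of $\eta_k/\rho_k$ are uniformly $(1+o(1))\sqrt{2h\log p}$. In standard Gaussian noise, such shifts can be detected with vanishing error if $h>h^*$, and asymptotically no better than by guessing if $h<h^*$ [7], [13]. Here $h^*=\gamma-1/2$ for $\gamma\le3/4$, and $h^*=(1-\sqrt{1-\gamma})^2$ otherwise. By (14), the same sharp boundary holds in (1), for every $\theta^\circ$ and every ratio $\sigma/\epsilon$.

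Below the threshold $\sigma\sqrt{\log p}$, even a polynomial increase of the noise does not restore the upper bound in (14). The proof uses moment matching, as in [4].

**Proposition 1.** *Let $p\to\infty$, and let all $\beta_k$ equal a number $\beta$ with $\sigma\le\beta=o(\sigma\sqrt{\log p})$. Fix $\gamma\in(0,1/2)$. Put $\bar\eta=p^{-1}\sum_k\eta_k$ and $L(\theta,d)=\mathbf 1\{|d-\bar\eta|>p^{-\gamma}\}$. Then*

$$\liminf\mathcal R(\mathbb R^p,L)\ge1/2,\qquad\text{whereas}\qquad\mathcal R_\lambda(\mathbb R^p,L)\to0\ \text{ if }\ \lambda=o(p^{1/2-\gamma}).$$

**Proof.** The second claim follows by averaging the $x_k$.

For the first, let $n=\lfloor\gamma(\log p)/8\rfloor$. Let $\pi_0$ and $\pi_1$ be the laws of $V=1+J/n$, where $J$ is binomial $(n,1/2)$, conditioned to be even and odd respectively. For smooth $f$, the finite difference formula gives

$$|\mathbf E_{\pi_0}f-\mathbf E_{\pi_1}f|=2^{1-n}n^{-n}|f^{(n)}(u)|\quad\text{for some }u\in[1,2].$$

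So the moments of order less than $n$ agree, while the means of $\log V$ differ by at least $e^{-4n}\ge p^{-\gamma/2}$.

Draw $V_k$ independently from $\pi_i$, and set $b_k=\beta V_k$ and $\theta_k=\Lambda/V_k$. Choose $\Lambda$ so large that $\eta_k+\log V_k$ is within $1/p$ of a constant. Under the two priors, $\bar\eta$ concentrates at scale $p^{-1/2}$ around values at least $p^{-\gamma/2}$ apart.

The vector $y$ is independent of $z$ and has the same law under both priors. The variable $(z_k-3\beta/2)/\sigma$ has a Gaussian mixture density $f_i$. Its mixing law is centered and supported in $[-m,m]$, where $m=\beta/(2\sigma)$. Jensen's inequality gives $f_1\ge e^{-m^2/2}\varphi_1$. The Hermite expansion then yields

$$\chi^2(f_0,f_1)\le e^{m^2/2}\sum_{j\ge n}\frac{4m^{2j}}{j!}\le4e^{3m^2/2}\Bigl(\frac{em^2}n\Bigr)^n=o(1/p),$$

because $m^2=o(n)$ and $n\asymp\log p$. Hence the total variation distance between the two laws of the data tends to zero, which proves the claim. □

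### 2.3. Elimination of a Matrix Design

Let $P_{\theta,B}$ and $H_{\theta,\lambda}$ be the laws of (2) and (7), where $B_0$ is a known invertible matrix. Put

$$\kappa=\sigma\sqrt p\,\|B_0^{-1}\|.$$

Smallness of $\kappa$ is the usual condition for stable inversion of a noisy Galerkin matrix; see [12, Section 6.1].

**Theorem 4.** *There are Markov kernels $M$ and $M'$, depending only on $B_0,\epsilon,\sigma,\delta$, such that the following holds for every $\theta\in\mathbb R^p$.*

*(a) If all singular values of $BB_0^{-1}$ are at least 1, then $\mathrm{TV}(MP_{\theta,B},H_{\theta,1+\delta})\le C\kappa\delta^{-3/2}$.*

*(b) For some distribution $\Pi_\theta$ on the matrices $B$ for which these singular values lie in $[1,1+\delta]$,*

$$\mathrm{TV}\Bigl(M'H_{\theta,1-\delta},\int P_{\theta,B}\,\Pi_\theta(dB)\Bigr)\le C\kappa\delta^{-3/2}.$$

*Consequently, (14) holds for Models (2) and (7), with either class of matrices and with $C\kappa\delta^{-3/2}$ in place of $\Delta_\delta(\beta)$.*

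**Proof.** By rescaling the data, $\theta$, $B$ and $B_0$, we may take $\epsilon=\sigma=1$. We may also assume $\kappa\le c\delta^{3/2}$ with $c$ small. Put

$$\ell=\|B_0^{-1}\|=\kappa/\sqrt p,\qquad\tau^2=1+|\theta|^2,\qquad v=\theta/\tau.$$

We use two elementary facts. First, Pinsker's inequality gives

$$\mathrm{TV}\bigl(N(m,S),N(m',S')\bigr)\le C|S^{-1/2}(m'-m)|+C\|S^{-1/2}(S'-S)S^{-1/2}\|_F.\tag{15}$$

Second, for any vector $h$,

$$\tau^{-2}(1+|\theta+\tau h|^2)=1+2v^\top h+|h|^2.\tag{16}$$

If $h=D\xi$ with $\xi$ standard Gaussian and $\sqrt p\,\|D\|\le1$, the terms in (16) satisfy

$$\mathbf E(v^\top h)^2\le\|D\|^2,\qquad\mathbf E\bigl(|h|^2-\|D\|_F^2\bigr)^2\le2\|D\|^2.\tag{17}$$

(a) Define

$$S(Z)=(1+\delta)^2I-B_0Z^{-1}(B_0Z^{-1})^\top,\qquad\hat\tau^2=\frac{1+|Z^{-1}y|^2}{1+\|Z^{-1}\|_F^2}.$$

The kernel $M$ draws from $N(B_0Z^{-1}y,\hat\tau^2S(Z))$. If this law is not defined, it outputs 0.

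Put $g=(y-Z\theta)/\tau$ and $W=Z+gv^\top$. The vector $g$ is standard Gaussian and uncorrelated with $W$, so they are independent. Since $\mathbf E\|W-B\|\le C\sqrt p$, the inequalities

$$\ell\|W-B\|\le\delta/8,\qquad\ell|g|\le\delta/8\tag{18}$$

hold with probability at least $1-C\kappa/\delta$. The first implies $\|B_0W^{-1}\|\le1+\delta/3$ and $S(W)\succeq\delta I$. Together they imply the same bounds for $Z$.

Put $h=W^{-1}g$ and $\alpha=v^\top h$. Given $(W,g)$, we compare the output of $M$ with

$$N\bigl(B_0\theta+\tau B_0h,\ \tau^2S(W)\bigr).\tag{19}$$

For each $W$ satisfying the first inequality in (18), the average of (19) over $g$ is exactly $H_{\theta,1+\delta}$.

Under (18), we have $|\alpha|\le|h|\le1/4$. The Sherman–Morrison formula gives

$$Z^{-1}=W^{-1}+\frac{hv^\top W^{-1}}{1-\alpha},\qquad Z^{-1}y=\theta+\frac{\tau h}{1-\alpha}.$$

The two conditional means therefore differ by at most $C\tau|\alpha||g|$. Since the perturbation of $W^{-1}$ has rank one,

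$$\|S(Z)-S(W)\|_F\le C\ell|g|,\qquad\bigl|\|Z^{-1}\|_F^2-\|W^{-1}\|_F^2\bigr|\le C\ell^2.$$

By (16),

$$|\hat\tau^2/\tau^2-1|\le C\Bigl(|\alpha|+\ell^2+\bigl||h|^2-\|W^{-1}\|_F^2\bigr|\Bigr).$$

By (15) and the triangle inequality, the conditional total variation distance is at most

$$C\bigl(\delta^{-1/2}|\alpha||g|+\delta^{-1}\ell|g|+\sqrt p\,|\hat\tau^2/\tau^2-1|\bigr).$$

Apply (17) conditionally on $W$, with $D=W^{-1}$. The expectation of this bound over the event (18) is at most $C\kappa/\delta$, which proves (a).

(b) Let $x\sim H_{\theta,1-\delta}$. Splitting $x$ requires an independent vector $\tau\xi^0$, but $\tau$ is unknown. We use $\tilde\tau\xi^0$ instead, where

$$\tilde\tau^2=\frac{1+|B_0^{-1}x|^2}{1+(1-\delta)^2\|B_0^{-1}\|_F^2}.$$

By (16) and (17), $\mathbf E|\tilde\tau^2/\tau^2-1|\le C\ell$. By (15), the substitution costs at most $C\kappa$ in total variation. So we may suppose that we have

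$$x'=B_0\theta+(1-\delta/2)\tau\xi_1,\qquad a=\theta+s\tau B_0^{-1}\xi_2,$$

where $\xi_1,\xi_2$ are independent standard Gaussian vectors and $s^2\le2/\delta$ is known. Put

$$\omega^2=1+s^2\|B_0^{-1}\|_F^2,\qquad B_1=\frac{B_0}{\omega(1-\delta/2)},\qquad B=B_1\Bigl(I-\frac{(\theta-a)a^\top}{1+a^\top\theta}\Bigr).$$

Our assumption on $\kappa$ gives $1\le\omega\le1+\delta/100$. Write

$$1+|a|^2=\tau^2(\omega^2+e_1),\qquad1+a^\top\theta=\tau^2(1+e_2).$$

By (16) and (17), $\mathbf Ee_i^2\le Cs^2\ell^2$ for $i=1,2$.

The event $s\ell|\xi_2|\le\delta/100$ has probability at least $1-C\kappa\delta^{-3/2}$. On it, $|e_2|\le0.01$, $|a|\le1.01\tau$ and $\|BB_1^{-1}-I\|\le\delta/50$. Hence the singular values of $BB_0^{-1}$ lie in $[1,1+\delta]$.

Condition on $a$ in this event. The pair $(y,Z)$ is in one-to-one linear correspondence with $(Z+ya^\top,\,y-Za)$. Under $P_{\theta,B}$, these two statistics are uncorrelated, hence independent. The first has mean

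$$B(I+\theta a^\top)=B_1(I+aa^\top)$$

and a known covariance, so it can be simulated exactly. The second has the law

$$N\Bigl(\frac{\omega^2+e_1}{1+e_2}B_1(\theta-a),\ (\omega^2+e_1)\tau^2I\Bigr).$$

In its place we use

$$\frac{\omega(x'-B_0a)}{1-\delta/2}\sim N\bigl(\omega^2B_1(\theta-a),\ \omega^2\tau^2I\bigr).$$

By (15), the conditional error is at most $C(|e_1|+|e_2|)s|\xi_2|+C\sqrt p\,|e_1|$. Its expectation is at most $C\kappa/\delta$. Take for $\Pi_\theta$ the law of $B$, with $B$ replaced by $B_0$ on the exceptional event. □

Theorems 2 and 4 explain a contrast raised in [9]. Bounds for matrix noise involve $\max(\epsilon,\sigma)$, whereas diagonal models can tolerate $\sigma\gg\epsilon$. Matrix noise adds the variance $\sigma^2|\theta|^2$ to every coordinate, while diagonal noise adds only $\sigma^2\theta_k^2$ to the $k$th.

### 2.4. Multivariate Inversion at Arbitrary Noise Levels

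We return to (1) and drop condition (6). By Proposition 1, the loss must now be restricted. Fix weights $w_k>0$. In this subsection, $\langle t,u\rangle=\sum_kw_kt_ku_k$ and $\|t\|^2=\langle t,t\rangle$.

For real $t,u$, let $m(t,u)$ be the median of $0,t,u$. For vectors $t,u$, define

$$T(t,u)=\sum_{k=1}^pw_k(t_k-u_k)\Bigl[t_k+u_k-\frac{2y_k}{\beta_k}+2m(t_k,u_k)\Bigl(\frac{z_k}{\beta_k}-1\Bigr)\Bigr].$$

This statistic is antisymmetric. When $z=\beta$, it is the difference of the least squares criteria at $t$ and $u$. For a compact set $\mathcal T\subset\mathbb R^p$, let $\hat\theta$ be a measurable choice of

$$\hat\theta\in\arg\min_{t\in\mathcal T}\max_{u\in\mathcal T}T(t,u).$$

This way of combining pairwise tests follows [2].

For $u\in\mathcal T$, let $\zeta_k\sim N(0,v_k(u,\beta))$ be independent, and put

$$D_\lambda(u)=\mathbf E\max_{t\in\mathcal T}\bigl\{2\lambda\langle\zeta,t-u\rangle-\|t-u\|^2\bigr\}.$$

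For convex $\mathcal T$, the quantity $D_1(u)$ is the standard bound on the risk of least squares based on the direct observation $u+\zeta$.

**Theorem 5.** *For all $\epsilon,\sigma$, all $\theta\in\mathbb R^p$ and all $b\ge\beta$,*

$$\bigl[\mathbf E\|\hat\theta-\theta\|^2\bigr]^{1/2}\le\inf_{u\in\mathcal T}\Bigl\{7\bigl\|(b/\beta)(\theta-u)\bigr\|+2\sqrt{D_2(u)}\Bigr\}.\tag{20}$$

*If $\mathcal T$ is convex and $\theta\in\mathcal T$, then $\mathbf E\|\hat\theta-\theta\|^2\le6D_1(\theta)$.*

**Proof.** Fix $u\in\mathcal T$. Put $q_k=b_k/\beta_k\ge1$, $m_k=m(t_k,u_k)$ and $e=\|q(\theta-u)\|$. Then

$$\mathbf ET(t,u)=\|t-u\|^2+2\sum_kw_k(q_k-1)(t_k-u_k)(m_k-u_k)-2\langle t-u,q(\theta-u)\rangle.$$

The middle sum is nonnegative, because $m_k$ lies between $t_k$ and $u_k$. Hence

$$\mathbf ET(t,u)\ge\|t-u\|^2-2e\|t-u\|\ge\tfrac34\|t-u\|^2-4e^2.\tag{21}$$

The centered process

$$V(t)=\mathbf ET(t,u)-T(t,u)=2\sum_k\frac{w_k}{\beta_k}(t_k-u_k)(\epsilon\xi_k-\sigma m_k\xi_k')$$

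is Gaussian. For scalar $u\ge0$, the function $t\mapsto(t-u)m(t,u)$ equals $0$, $t(t-u)$ and $u(t-u)$ on the intervals $t\le0$, $0\le t\le u$ and $t\ge u$. It is therefore $|u|$-Lipschitz, and by symmetry the same holds for $u<0$. Consequently,

$$\operatorname{Var}\bigl(V(t)-V(t')\bigr)\le\operatorname{Var}\bigl(2\langle\zeta,t-t'\rangle\bigr).$$

By the Sudakov–Fernique inequality [1, Theorem 2.2.3], if two bounded Gaussian processes have the same mean function, the one with smaller increment variances has the smaller expected supremum. Thus

$$\mathbf E\max_{t\in\mathcal T}\bigl\{\lambda V(t)-\|t-u\|^2\bigr\}\le D_\lambda(u).\tag{22}$$

By the definition of $\hat\theta$ and antisymmetry,

$$T(\hat\theta,u)\le\max_tT(\hat\theta,t)\le\max_tT(u,t)=\max_t\{-T(t,u)\}.\tag{23}$$

Combining (21) and (23) gives

$$\|\hat\theta-u\|^2\le32e^2+4\max_t\bigl\{2V(t)-\|t-u\|^2\bigr\}.$$

Now (20) follows from (22) and $\|u-\theta\|\le e$.

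If $u=\theta$, then $e=0$, and the first inequality in (21) gives instead

$$\|\hat\theta-\theta\|^2\le\max_t\bigl\{2V(t)-\|t-\theta\|^2\bigr\}+2\max_t\bigl\{V(t)-\|t-\theta\|^2\bigr\}.$$

The risk is therefore at most $D_2(\theta)+2D_1(\theta)$. For convex $\mathcal T$, replacing $t$ by $(t+\theta)/2$ shows that $D_2(\theta)\le4D_1(\theta)$. □

We conclude with a matching lower bound. Let $\Theta$ be convex and compact, with more than one point, and take

$$\bar v_k=\max_{\theta\in\Theta}v_k(\theta,\beta),\qquad w_k=1/\bar v_k.$$

Let $N(r)$ be the largest number of points of $\Theta$ that have pairwise distances at least $r$ and lie in a ball of radius $4r$ centered in $\Theta$. By convexity, $N$ is nonincreasing. Put

$$r_*=\sup\{r>0:\log N(r)\ge r^2\}.$$

For direct Gaussian observations, a local entropy equation of this kind determines the minimax risk over convex sets [19]. The following theorem extends that result to Model (1).

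**Theorem 6.** *Let $2\le K<\infty$. Suppose that some $\theta^\circ\in\Theta$ satisfies $v_k(\theta^\circ,\beta)\ge\bar v_k/A$ for all $k$. Then*

$$c\,r_*^2\le\inf_{\hat\theta}\sup_{\theta\in\Theta}\ \sup_{\beta\le b\le K\beta}\mathbf E\|\hat\theta-\theta\|^2\le C\,r_*^2,$$

*where $c$ depends only on $A$, and $C$ only on $K$. The upper bound does not require $\theta^\circ$.*

**Proof.** *Upper bound.* If $r_*<1/2$, then $N(r)=1$ for $r_*<r\le1/2$. So $\Theta$ has diameter at most $r_*$, and a constant estimate suffices.

Otherwise, put $r=2r_*\ge1$, and let $\mathcal T$ be a maximal $r$-separated subset of $\Theta$. Choose $u\in\mathcal T$ within distance $r$ of $\theta$. Repeated covering shows that the ball of radius $4^jr$ about $u$ contains at most $N(r)^j\le e^{jr^2}$ points of $\mathcal T$.

Let $S_j$ be the maximum of $|\langle\zeta,t-u\rangle|$ over these points. Since $\operatorname{Var}\langle\zeta,h\rangle\le\|h\|^2$, we have $\mathbf ES_j^4\le C(4^jr)^4(jr^2)^2$. Using $(x-a)_+\le x^4/a^3$, we get

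$$D_2(u)\le\sum_{j\ge1}\mathbf E\bigl(4S_j-16^{j-1}r^2\bigr)_+\le Cr^2\sum_{j\ge1}j^216^{-j}.$$

Now apply (20).

*Lower bound.* Put $r=r_*/2$. Take $N=N(r)\ge\max(2,e^{r^2})$ points as in the definition of $N(r)$, and replace each point $t$ by $\theta=\theta^\circ+\alpha(t-\theta^\circ)$, with $\alpha>0$ small. We assign a design to each new point, one coordinate at a time.

If $\sigma|\theta_k^\circ|\le\epsilon$, take $b_k=\beta_k$. Only the mean of $y_k$ then varies, and $\bar v_k\le2A\epsilon^2/\beta_k^2$.

If $\sigma|\theta_k^\circ|>\epsilon$, then $\bar v_k\le2A\sigma^2(\theta_k^\circ)^2/\beta_k^2$. This implies $|t_k|\le\sqrt{2A}\,|\theta_k^\circ|$, so $\theta_k/\theta_k^\circ\in[3/4,3/2]$ for small $\alpha$. Take

$$b_k=\frac{3\beta_k\theta_k^\circ}{2\theta_k}\in[\beta_k,2\beta_k].$$

Only the mean of $z_k$ then varies.

In both cases, coordinate $k$ contributes at most $CA(\theta_k-\theta_k')^2/\bar v_k$ to the Kullback–Leibler divergence between two hypotheses. All pairwise divergences are thus at most $CA\alpha^2r^2\le CA\alpha^2\log N$. For small $\alpha$, Fano's inequality (or Pinsker's, if $N=2$) bounds the testing error away from zero. The points are $\alpha r$-separated, which gives the lower bound. □

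The assumption holds with $A=1$ if $\Theta\subset[-1,1]^p$ contains a vertex of the cube. This covers the monotone, convex or Lipschitz sequences with values in $[-1,1]$. It holds with $A=2$ whenever $\sigma|\theta_k|\le\epsilon$ on $\Theta$. In the latter case, for the loss $\sum_k\beta_k^2(\hat\theta_k-\theta_k)^2$, the unknown design costs only a constant factor, however small the $\beta_k$ are compared with $\sigma$.
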